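\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Oh}{\mathcal O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}
\title{Higher-Order Approximation of the Pseudospectral Abscissa\\ at Eigenvalues of Arbitrary Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When all eigenvalues are simple, Ahmed and Mengi approximate the $\epsilon$-pseudospectral abscissa with error $\Oh(\epsilon^2)$ for a nonlinear eigenvalue problem and $\Oh(\epsilon^3)$ for a matrix. We remove the simplicity assumption and raise the order. Our results cover every matrix, and every analytic matrix-valued function that satisfies a compactness condition. As $\epsilon\to0$, the abscissa has an explicit expansion of degree four in $\epsilon^{1/m}$, where $m$ is the largest index of a rightmost eigenvalue. The error is $\Oh(\epsilon^{(4+1/(2q-1))/m})$, where the integer $q$ is at most the number of Jordan chains of length $m$ at one such eigenvalue. This exponent is optimal for every $m\ge1$ and $q\ge2$. For instance, a $10\times10$ matrix with a semisimple rightmost eigenvalue produces a term of order $\epsilon^{13/3}$. If $q=1$, the expansion continues to a convergent power series. Finally, if the rightmost eigenvalues are simple and $\epsilon$ is small, then $k$ steps of the fixed-point iteration of Ahmed and Mengi, tracking a suitable rightmost eigenvalue, give the abscissa with error $\Oh(\epsilon^{2k+1})$.
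\end{abstract}

\section{Introduction}
For $A\in\C^{n\times n}$ and $\epsilon>0$, the $\epsilon$-pseudospectrum and the $\epsilon$-pseudospectral abscissa of $A$ are
\[
 \Lambda_\epsilon(A):=\bigcup_{\|\Delta\|\le\epsilon}\Lambda(A+\Delta),
 \qquad
 \alpha_\epsilon(A):=\max\{\re z \mid z\in\Lambda_\epsilon(A)\}.
\]
Here $\Lambda(\cdot)$ is the spectrum, and all norms are 2-norms. The sign of $\alpha_\epsilon(A)$ decides whether $x'=Ax$ stays asymptotically stable under all perturbations of norm at most $\epsilon$, and its size gives information on transient growth \cite{TE}. It is computed by the criss-cross algorithm \cite{BLOcc} for small matrices, and by locally convergent iterations \cite{GO,KV,MG} for large problems.

More generally, consider a matrix-valued function
\begin{equation}\label{eq:T}
 T(\lambda)=t_1(\lambda)T_1+\dots+t_\kappa(\lambda)T_\kappa
\end{equation}
with $T_j\in\C^{n\times n}$ and $t_j$ holomorphic on an open set $\mathcal D\subseteq\C$. Given weights $w_j\ge0$, the set $\Lambda_\epsilon(T)$ collects the eigenvalues of all functions $T+\sum_j w_jt_j\Delta T_j$ with $\|[\Delta T_1\ \cdots\ \Delta T_\kappa]\|\le\epsilon$. The largest real part in this set is $\alpha_\epsilon(T)$.

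Ahmed and Mengi \cite{AM} estimate these quantities by eigenvalue perturbation theory, assuming that all eigenvalues are simple. They give a formula for $\alpha_\epsilon(T)$ with error $\Oh(\epsilon^2)$ \cite[Theorem 2.3]{AM}, and one for $\alpha_\epsilon(A)$ with error $\Oh(\epsilon^3)$ \cite[Theorem 4.2]{AM}. They also introduce fixed-point iterations and analyze their fixed points, while convergence is examined numerically.

For multiple eigenvalues, the general results that we know of concern the leading term. Near an eigenvalue of a matrix whose largest Jordan block has size $m$, the pseudospectrum is asymptotically a disk of radius $(\gamma\epsilon)^{1/m}$, where $\gamma$ is the H\"older condition number of Moro, Burke and Overton \cite{MBO}. See \cite{BLOopt,BLOgrowth,Kar06}, \cite[\S52]{TE} and \cite[Theorem 4.2]{Gong}, and see \cite{Kar11,KPM} for structured perturbations, pencils and polynomials. Small pseudospectra of nonderogatory matrices are known to have convex components \cite{BLOconv}. For a matrix, $\epsilon\mapsto\alpha_\epsilon(A)$ is semialgebraic and so has some Puiseux expansion, but this fact supplies neither the exponents nor the coefficients.

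We show that, whatever the Jordan structure, an eigenvalue $\mu$ of $T$ contributes
\begin{equation}\label{eq:intro}
 \re\mu+\rho+c_2\rho^2+c_3\rho^3+c_4\rho^4+\Oh\big(\rho^{\,4+\frac1{2q-1}}\big),
 \qquad \rho=(\gamma\epsilon)^{1/m},
\end{equation}
to the pseudospectral abscissa as $\epsilon\to0$. The coefficients and the integer $q$ are determined explicitly by the first four Laurent coefficients at $\mu$ of a weighted inverse of $T$. Under a compactness assumption, which holds for all matrices, $\alpha_\epsilon(T)$ is the largest of these contributions. For simple eigenvalues the error in \eqref{eq:intro} is $\Oh(\epsilon^5)$, and the expansion extends to a convergent series. In general it cannot be extended, because the error exponent is attained for every $m\ge1$ and $q\ge2$. The proof combines two classical tools in a parabolic scaling of the complex plane: maximization of the resolvent norm along vertical lines, familiar from stability radii, and Kato's reduction process \cite[Chapter II, \S2.3]{Kato}.

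Section \ref{sec:main} derives \eqref{eq:intro} and the resulting estimate of $\alpha_\epsilon(T)$. Section \ref{sec:fp} shows that, at a simple eigenvalue and for small $\epsilon$, each step of the fixed-point iteration of \cite{AM} gains two orders in $\epsilon$. Section \ref{sec:mat} specializes to matrices and proves that the error exponent is optimal. Two lemmas are proved in the appendices.

\section{Fourth-order approximation for a nonlinear eigenvalue problem}\label{sec:main}
We assume throughout that the zeros of $\det T$ are isolated, and that
\[
 g(\lambda):=\begin{bmatrix}w_1t_1(\lambda)&\cdots&w_\kappa t_\kappa(\lambda)\end{bmatrix}^T
\]
does not vanish on $\mathcal D$. By \cite[Theorem 3.2]{AM},
\begin{equation}\label{eq:char}
 \Lambda_\epsilon(T)=\{z\in\mathcal D\mid \smin(T(z))\le\epsilon\|g(z)\|\}.
\end{equation}
Set $G(\lambda):=g(\lambda)\otimes T(\lambda)^{-1}$, so that $\|G(\lambda)\|=\|g(\lambda)\|/\smin(T(\lambda))$.

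Fix an eigenvalue $\mu$ of $T$. Its \emph{index} $m$ is the order of the pole of $T^{-1}$ at $\mu$. Define
\begin{equation}\label{eq:F}
 \gamma:=\lim_{\zeta\to0}\|\zeta^mG(\mu+\zeta)\|,\qquad
 F(\zeta):=\frac{\zeta^m}{\gamma}\,G(\mu+\zeta)=\sum_{k\ge0}F_k\zeta^k,\qquad
 \rho:=(\gamma\epsilon)^{1/m}.
\end{equation}
Then $F$ is holomorphic near $0$ and $\|F_0\|=1$. By the local Smith form (see, e.g., \cite{GT}), $m$ is the largest length of a Jordan chain at $\mu$, and $\operatorname{rank}F_0$ is the number of chains of this length in a canonical system. If $\mu$ is simple with unit right and left eigenvectors $x$ and $y$, then $m=1$ and the residue of $T^{-1}$ is $xy^*/(y^*T'(\mu)x)$. Thus $\gamma=\|g(\mu)\|/|y^*T'(\mu)x|$, which is the first-order coefficient in \cite{AM}.

Choose $r>0$ so small that the disk $|\lambda-\mu|\le r$ lies in $\mathcal D$ and contains no other eigenvalue, and that $h(\zeta):=\|F(\zeta)\|^{1/m}$ takes values in $[1/2,2]$ for $|\zeta|\le r$. Let $L$ be a Lipschitz constant of $h$ on this disk. By \eqref{eq:char}, the part of $\Lambda_\epsilon(T)$ within distance $r$ of $\mu$ is $\mu+\Omega_\rho$, where
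\[
 \Omega_\rho:=\{\zeta \mid |\zeta|\le r,\ |\zeta|\le\rho\, h(\zeta)\}.
\]
For $2\rho<r$, this set contains the disk $|\zeta|\le\rho/2$ and lies in the disk $|\zeta|\le2\rho$. We wish to expand
\[
 \mathcal R(\epsilon;\mu):=\re\mu+\max\{\re\zeta\mid\zeta\in\Omega_\rho\}.
\]
For simple $\mu$ and small $\epsilon$, this is the quantity denoted by the same symbol in \cite{AM}.

\subsection{Reduction to a maximization along vertical lines}
We use the coordinates $\zeta=s+\mathrm is^2\phi$ with $s,\phi$ real, and put
\[
 N(s,\phi):=\frac{F(s+\mathrm is^2\phi)^*F(s+\mathrm is^2\phi)}{(1+s^2\phi^2)^m},
 \qquad
 \Psi(s):=\max_{|\phi|\le\Phi}\lmax(N(s,\phi)).
\]
Here $\Phi>16L$ is a constant, on which one more lower bound is imposed in Section \ref{sec:maxphi}. Since $|\zeta|^2=s^2(1+s^2\phi^2)$, for small $s>0$ and $|\phi|\le\Phi$ we have
\begin{equation}\label{eq:member}
 s+\mathrm is^2\phi\in\Omega_\rho\quad\Longleftrightarrow\quad s\le\rho\,\lmax(N(s,\phi))^{1/(2m)}.
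\end{equation}

\begin{lemma}\label{lem:vertical}
For small $\rho>0$, every rightmost point of $\Omega_\rho$ has the form $s+\mathrm is^2\phi$, where
\begin{equation}\label{eq:implicit}
 s=\rho\,\Psi(s)^{1/(2m)}
\end{equation}
and $\phi$ attains the maximum that defines $\Psi(s)$.
\end{lemma}
\begin{proof}
Let $\zeta=s+\mathrm i\eta$ be rightmost, so that $\rho/2\le s\le2\rho$. We have $s\ge\rho h(s)$, since otherwise real numbers slightly larger than $s$ would lie in $\Omega_\rho$. Hence $|\zeta|-s\le\rho(h(\zeta)-h(s))\le\rho L|\eta|$, and
\[
 \eta^2=(|\zeta|-s)(|\zeta|+s)\le4L\rho^2|\eta|.
\]
It follows that $|\eta|\le16Ls^2$, that is, $\eta=s^2\phi$ with $|\phi|\le\Phi$. By \eqref{eq:member},
\[
 s\le\rho\,\lmax(N(s,\phi))^{1/(2m)}\le\rho\,\Psi(s)^{1/(2m)}.
\]
If either inequality were strict, \eqref{eq:member} would hold strictly at a maximizer $\phi'$. It would then also hold at $(s',\phi')$ for some $s'>s$, a contradiction.
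\end{proof}

\subsection{Expansion of the largest eigenvalue of $N(s,\phi)$}
The first four Taylor coefficients of $F(s+\mathrm is^2\phi)$ in $s$ are
\[
 \widehat F_0=F_0,\qquad \widehat F_1=F_1,\qquad \widehat F_2=F_2+\mathrm i\phi F_1,\qquad \widehat F_3=F_3+2\mathrm i\phi F_2 .
\]
Therefore $N=N_0+sN_1+s^2N_2+s^3N_3+\Oh(s^4)$, where $N_{-2}=N_{-1}=0$ and
\[
 N_k=\sum_{j=0}^k\widehat F_j^*\widehat F_{k-j}-m\phi^2N_{k-2},\qquad k=0,\dots,3.
\]
The matrices $N_0$ and $N_1$ do not depend on $\phi$, and $\lmax(N_0)=1$.

Let the columns of $V$ be an orthonormal basis of $\ker(I-N_0)$. Set
\begin{equation}\label{eq:nu1}
 \nu_1:=\lmax(V^*N_1V),\qquad q:=\text{the multiplicity of }\nu_1\text{ as an eigenvalue of }V^*N_1V.
\end{equation}
Note that $1\le q\le\operatorname{rank}F_0$. We choose $V=[W\ \ W_\perp]$ so that the $q$ columns of $W$ correspond to the eigenspace of $\nu_1$. With $\dagger$ denoting the Moore--Penrose inverse, let
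\begin{align*}
 S_0&:=(I-N_0)^\dagger, & M_2&:=N_2+N_1S_0N_1,\\
 S_1&:=V(\nu_1I-V^*N_1V)^\dagger V^*, & M_3&:=N_3+N_1S_0N_2+N_2S_0N_1+N_1S_0(N_1-\nu_1I)S_0N_1 .
\end{align*}
These define two Hermitian $q\times q$ matrix polynomials in $\phi$, namely
\[
 H_0(\phi):=W^*M_2W,\qquad H_1(\phi):=W^*(M_3+M_2S_1M_2)W .
\]
Written out, the first is $H_0(\phi)=-m\phi^2I+\phi B+C$ with
\begin{equation}\label{eq:BC}
 B=\mathrm i\,W^*(F_0^*F_1-F_1^*F_0)W,\qquad
 C=W^*(F_0^*F_2+F_2^*F_0+F_1^*F_1+N_1S_0N_1)W .
\end{equation}
The following lemma is proved in Appendix \ref{app:schur} by taking two Schur complements.

\begin{lemma}\label{lem:schur}
As $s\downarrow0$, uniformly for $|\phi|\le\Phi$,
\[
 \lmax(N(s,\phi))=1+\nu_1s+s^2\lmax\big(H_0(\phi)+sH_1(\phi)\big)+\Oh(s^4).
\]
If $q=1$, there is a function $\tau(s,\phi)$, real-analytic near $\{0\}\times[-\Phi,\Phi]$, such that $\tau(0,\phi)=H_0(\phi)$ and $\lmax(N(s,\phi))=1+\nu_1s+s^2\tau(s,\phi)$ for small $s\ge0$.
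\end{lemma}

\subsection{Maximization with respect to $\phi$}\label{sec:maxphi}
Since $\lmax(H_0(\phi))\to-\infty$ as $|\phi|\to\infty$, we may define
\begin{equation}\label{eq:nu23}
\begin{split}
 \nu_2&:=\max_{\phi\in\R}\lmax(H_0(\phi)),\qquad \Sigma:=\{\phi\in\R\mid\lmax(H_0(\phi))=\nu_2\},\\
 \nu_3&:=\max\{v^*H_1(\phi)v\mid\phi\in\Sigma,\ H_0(\phi)v=\nu_2v,\ \|v\|=1\}.
\end{split}
\end{equation}
The set $\Sigma$ consists of the real zeros of $\det(\nu_2I-H_0(\phi))$. This polynomial has degree exactly $2q$, so $\Sigma$ is finite. From now on $\Phi$ is large enough that $\Sigma\subset(-\Phi,\Phi)$. If $q=1$, then simply $\Sigma=\{B/(2m)\}$, $\nu_2=C+B^2/(4m)$ and $\nu_3=H_1(B/(2m))$.

For $q\ge2$ the maximum in \eqref{eq:nu23} can be degenerate. The degree of the determinant limits how flat it can be, and this is the source of the exponent in the next lemma. Its proof is in Appendix \ref{app:max}.

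\begin{lemma}\label{lem:max}
As $s\downarrow0$,
\[
 \max_{|\phi|\le\Phi}\lmax\big(H_0(\phi)+sH_1(\phi)\big)=\nu_2+\nu_3s+\Oh\big(s^{\,1+\frac1{2q-1}}\big).
\]
\end{lemma}

We can now state the main result. The notation $[s^j]f$ stands for the $j$th Taylor coefficient of $f$ at $0$.

\begin{theorem}\label{thm:local}
Let $\mu$ be an eigenvalue of $T$, of any multiplicity, with index $m$. Let $\rho$, $q$ and $\nu_1,\nu_2,\nu_3$ be as in \eqref{eq:F}, \eqref{eq:nu1} and \eqref{eq:nu23}. Then, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:local}
 \mathcal R(\epsilon;\mu)=\re\mu+\rho+c_2\rho^2+c_3\rho^3+c_4\rho^4+\Oh\big(\rho^{\,4+\frac1{2q-1}}\big),
\end{equation}
where
\[
 c_2=\frac{\nu_1}{2m},\qquad
 c_3=\frac{\nu_2}{2m}+\frac{(3-2m)\nu_1^2}{8m^2},\qquad
 c_4=\frac{\nu_3}{2m}+\frac{(2-m)\nu_1\nu_2}{2m^2}+\frac{(2-m)(1-m)\nu_1^3}{6m^3}.
\]
Suppose in addition that $q=1$, as is the case for every eigenvalue of geometric multiplicity one. Then $\Psi$ agrees for small $s\ge0$ with an analytic function. For small $\epsilon$, the rightmost point of $\Omega_\rho$ is unique, and $\mathcal R(\epsilon;\mu)$ is the sum of the convergent series
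\begin{equation}\label{eq:series}
 \mathcal R(\epsilon;\mu)=\re\mu+\sum_{k\ge1}c_k\rho^k,\qquad c_k=\frac1k\,[s^{k-1}]\,\Psi(s)^{k/(2m)} .
\end{equation}
\end{theorem}
\begin{proof}
Put $P(s):=1+\nu_1s+\nu_2s^2+\nu_3s^3$. Lemmas \ref{lem:schur} and \ref{lem:max} give
\begin{equation}\label{eq:PsiP}
 \Psi(s)=P(s)+\Oh\big(s^{\,3+\frac1{2q-1}}\big).
\end{equation}
The function $Y(s):=sP(s)^{-1/(2m)}$ is analytic near $0$, with $Y(0)=0$ and $Y'(0)=1$. By the Lagrange inversion formula, the $k$th Taylor coefficient of $Y^{-1}$ is $\frac1k[s^{k-1}]P(s)^{k/(2m)}$. For $k=1,\dots,4$, the binomial series shows that these coefficients are $1,c_2,c_3,c_4$.

Now let $s=\mathcal R(\epsilon;\mu)-\re\mu$. By \eqref{eq:implicit}, $\rho=s\Psi(s)^{-1/(2m)}$, and in particular $s=\rho(1+\Oh(\rho))$. The mean value theorem gives
\[
 Y(s)-\rho=(1+\Oh(\rho))\frac{\rho}{2m}\big(\Psi(s)-P(s)\big),
 \qquad s-Y^{-1}(\rho)=(1+\Oh(\rho))\big(Y(s)-\rho\big).
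\]
Consequently
\begin{equation}\label{eq:rem}
 s=\rho+c_2\rho^2+c_3\rho^3+c_4\rho^4+(1+\Oh(\rho))\frac{\rho}{2m}\big(\Psi(s)-P(s)\big)+\Oh(\rho^5),
\end{equation}
and \eqref{eq:local} follows from \eqref{eq:PsiP}.

Let $q=1$. The function $\tau$ of Lemma \ref{lem:schur} satisfies $\partial_\phi^2\tau=-2m+\Oh(s)$, and $\tau(0,\cdot)$ has the critical point $B/(2m)\in(-\Phi,\Phi)$. So, for small $s$, the function $\tau(s,\cdot)$ has a unique maximizer $\phi(s)$ on $[-\Phi,\Phi]$, and $\phi(s)$ is analytic by the implicit function theorem. Thus $\Psi(s)=1+\nu_1s+s^2\tau(s,\phi(s))$ is analytic, and Lemma \ref{lem:vertical} shows that the rightmost point is unique. Lagrange inversion of \eqref{eq:implicit} yields \eqref{eq:series}.
\end{proof}

\begin{remark}\label{rem:simple}
Let $\mu$ be simple, and write $F_0=au^*$ with unit vectors $a,u$. Then $W=u$ and $S_0=I-uu^*$. With $b:=a^*F_1u$, we find $\nu_1=2\re b$, $B=-2\im b$ and $u^*N_1S_0N_1u=\|F_1^*a\|^2-|b|^2$. Substituting in \eqref{eq:BC} and in the formulas of Theorem \ref{thm:local} gives
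\begin{equation}\label{eq:simple}
 c_2=\re(a^*F_1u),\qquad c_3=\re(a^*F_2u)+\tfrac12\big(\|F_1u\|^2+\|F_1^*a\|^2\big).
\end{equation}
\end{remark}

\subsection{From a single eigenvalue to the $\epsilon$-pseudospectral abscissa}
To pass to $\alpha_\epsilon(T)$, we must rule out parts of $\Lambda_\epsilon(T)$ that enter from infinity or from the boundary of $\mathcal D$.

\begin{assumption}\label{ass}
There are $\epsilon_0>0$ and $\alpha_0\in\R$ such that $\mathcal K:=\Lambda_{\epsilon_0}(T)\cap\{z\mid\re z\ge\alpha_0\}$ is a compact subset of $\mathcal D$ that contains an eigenvalue with real part greater than $\alpha_0$.
\end{assumption}

By \eqref{eq:char}, this holds for every matrix, and for every nonconstant matrix polynomial with nonsingular leading coefficient. It takes the place of \cite[Assumption 2.1]{AM}, which asks only that certain suprema be attained. Attainment alone does not suffice. Indeed, for $T(\lambda)=\lambda\cdot1+(\lambda-1)^{-1}\cdot0$ on $\C\setminus\{1\}$ with $(w_1,w_2)=(0,1)$, the only eigenvalue is $0$, yet \eqref{eq:char} gives $\alpha_\epsilon(T)=1+\Oh(\epsilon)$.

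Under Assumption \ref{ass}, the set $\mathcal K$ contains finitely many eigenvalues. Let $\alpha(T)$ be their largest real part. Among the eigenvalues with real part $\alpha(T)$, keep those of largest index, and among these keep those with largest $\gamma$. Call the resulting set $\mathcal M$. All of its elements share the same $m$, $\gamma$ and $\rho$.

\begin{theorem}\label{thm:global}
Suppose that Assumption \ref{ass} holds, and let $q$ be the largest of the integers \eqref{eq:nu1} over $\mu\in\mathcal M$. Then, for small $\epsilon>0$,
\begin{align*}
 \alpha_\epsilon(T)&=\max_{\mu\in\Lambda(T)\cap\mathcal K}\mathcal R(\epsilon;\mu)=\max_{\mu\in\mathcal M}\mathcal R(\epsilon;\mu)\\
 &=\alpha(T)+\max_{\mu\in\mathcal M}\big\{\rho+c_2(\mu)\rho^2+c_3(\mu)\rho^3+c_4(\mu)\rho^4\big\}+\Oh\big(\rho^{\,4+\frac1{2q-1}}\big).
\end{align*}
If $q=1$, then for small $\epsilon$ the abscissa $\alpha_\epsilon(T)$ equals the series \eqref{eq:series} of one fixed $\mu\in\mathcal M$.
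\end{theorem}
\begin{proof}
Remove from $\mathcal K$ small open disks around its eigenvalues. On the remaining compact set, the continuous function $\smin(T(z))/\|g(z)\|$ has a positive lower bound. So, for small $\epsilon$, every point of $\Lambda_\epsilon(T)$ with real part at least $\alpha_0$ lies in one of the disks. As $\alpha(T)>\alpha_0$, the first equality follows. The leading terms in \eqref{eq:local} show that an eigenvalue outside $\mathcal M$ gives a smaller value than an eigenvalue in $\mathcal M$, which is the second equality. The third follows from \eqref{eq:local}. Finally, among finitely many real convergent power series, one is the largest throughout some interval $(0,\rho_0)$.
\end{proof}

\section{Orders of the fixed-point iterates at a simple eigenvalue}\label{sec:fp}
The estimate in \cite[Theorem 4.2]{AM} is obtained from the eigenvalues of explicitly perturbed matrices. We now show that estimates of this kind exist to every order, also for nonlinear problems. They are produced by \cite[Algorithm 1]{AM}.

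Let $\mu$ be simple and $z_0:=\mu$. Given $z_k$, let $\sigma_k:=\smin(T(z_k))$, with unit singular vectors satisfying $T(z_k)v_k=\sigma_ku_k$ and $u_k^*T(z_k)=\sigma_kv_k^*$. For $k=0$ these are eigenvectors. Put $\widehat g_k:=g(z_k)/\|g(z_k)\|$ and
\begin{equation}\label{eq:iter}
 d_k:=u_k^*T'(z_k)v_k-\sigma_k\frac{\widehat g_k^{\,*}g'(z_k)}{\|g(z_k)\|},\qquad
 \Delta T^{(k)}(\lambda):=-\frac{d_k}{|d_k|}\,\big(\widehat g_k^{\,*}g(\lambda)\big)\,u_kv_k^* .
\end{equation}
We let $z_{k+1}$ be the eigenvalue of $T+\epsilon\Delta T^{(k)}$ within distance $r$ of $\mu$. The algorithm in \cite{AM} takes the rightmost eigenvalue instead, and Corollary \ref{cor:fp} compares the two choices. For a related iteration on matrices, Guglielmi and Overton \cite{GO} proved local linear convergence for small $\epsilon$.

\begin{theorem}\label{thm:fp}
Let $\mu$ be a simple eigenvalue of $T$. There is a constant $K$ such that, for all sufficiently small $\epsilon$, the sequence $\{z_k\}$ is well defined and satisfies
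\[
 |z_k-z_*|\le(K\epsilon)^{k+1},\qquad 0\le\mathcal R(\epsilon;\mu)-\re z_k\le(K\epsilon)^{2k+1}
\]
for all $k\ge1$, where $z_*$ is the rightmost point of $\mu+\Omega_\rho$.
\end{theorem}
\begin{proof}
We first write the iteration in a form that is regular at $\mu$. Here $m=1$, $\rho=\gamma\epsilon$, and $F_0$ has rank one. After shrinking $r$, the largest singular value $h(\zeta)$ of $F(\zeta)$ is simple for $|\zeta|\le r$. Let $a(\zeta),u(\zeta)$ be corresponding unit singular vectors, with $F(\zeta)u(\zeta)=h(\zeta)a(\zeta)$. Define
\[
 f_\zeta(\xi):=a(\zeta)^*F(\xi)u(\zeta),\qquad b(\zeta):=\frac{f_\zeta'(\zeta)}{h(\zeta)},\qquad
 \omega(\zeta):=\frac{1-\zeta b(\zeta)}{|1-\zeta b(\zeta)|},
\]
where we shrink $r$ again so that $|\zeta b(\zeta)|\le1/2$. These functions do not depend on the common phase of $a(\zeta)$ and $u(\zeta)$, and they are real-analytic in $\zeta$. Also $f_\zeta(\zeta)=h(\zeta)$.

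We claim that, if $\zeta=z_k-\mu$ satisfies $|\zeta|\le r$, then the eigenvalues $\mu+\xi$ of $T+\epsilon\Delta T^{(k)}$ with $|\xi|\le r$ are the solutions of
\begin{equation}\label{eq:regular}
 \xi=\rho\,\omega(\zeta)f_\zeta(\xi).
\end{equation}
Set $\psi(\lambda):=(\widehat g_k\otimes v_k)^*G(\lambda)u_k$. Then
\begin{equation}\label{eq:det}
 \det\big(T+\epsilon\Delta T^{(k)}\big)=\Big(1-\epsilon\frac{d_k}{|d_k|}\psi\Big)\det T .
\end{equation}
As $\det T$ has a simple zero at $\mu$, it is enough to show that
\begin{equation}\label{eq:claim}
 \frac{d_k}{|d_k|}\,\xi\,\psi(\mu+\xi)=\gamma\,\omega(\zeta)f_\zeta(\xi).
\end{equation}
If $\zeta=0$, the residue formula for $T^{-1}$ allows us to take $u(0)=u_k$ and $a(0)=(|d_k|/d_k)\,\widehat g_k\otimes v_k$. Since $\omega(0)=1$, this gives \eqref{eq:claim}.

If $\zeta\ne0$, then $G(z_k)u_k=\|G(z_k)\|\,\widehat g_k\otimes v_k$. So we may take $u(\zeta)=u_k$ and $a(\zeta)=(\zeta/|\zeta|)\,\widehat g_k\otimes v_k$, whence
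\[
 \psi(\mu+\xi)=\gamma\,\frac{\zeta}{|\zeta|}\,\frac{f_\zeta(\xi)}{\xi}.
\]
We compute $\psi'(z_k)$ once from the definition of $\psi$ and once from this formula, and obtain
\[
 -\frac{\|g(z_k)\|}{\sigma_k^2}\,d_k=\psi'(z_k)=-\frac{\gamma h(\zeta)}{|\zeta|}\cdot\frac{1-\zeta b(\zeta)}{\zeta}.
\]
Thus $d_k\neq0$ and $d_k/|d_k|=\omega(\zeta)|\zeta|/\zeta$, which proves \eqref{eq:claim}.

Since $|f_\zeta(\xi)|\le h(\xi)\le2$, Rouch\'e's theorem shows that for $2|\rho|<r$ equation \eqref{eq:regular} has exactly one solution $\xi=Z(\zeta,\rho)$ with $|\xi|\le r$, and that this solution is simple. For $\rho>0$ it lies in $\Omega_\rho$. The map $Z$ is real-analytic and $Z(\zeta,0)=0$. Hence there is $K_0\ge2$ such that, for small $\rho>0$, the first and second derivatives of $Z$ in $(\re\zeta,\im\zeta)$ have norm at most $K_0\rho$ on $|\zeta|\le r$.

Next let $\zeta_*=z_*-\mu$. This point maximizes $\re\zeta$ subject to $\chi(\zeta):=\log|\zeta|-\log h(\zeta)\le\log\rho$, and the constraint is active. The formula for the derivative of a simple singular value gives
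\[
 (\partial_{\re\zeta}-\mathrm i\,\partial_{\im\zeta})\chi=\frac1\zeta-b(\zeta)\ne0 .
\]
By the Lagrange multiplier rule, this number is real and positive at $\zeta_*$. Therefore $\omega(\zeta_*)=\zeta_*/|\zeta_*|$. Together with $|\zeta_*|=\rho h(\zeta_*)$, this shows that $Z(\zeta_*,\rho)=\zeta_*$. It follows that
\[
 |z_k-z_*|\le(K_0\rho)^k|\zeta_*|\le(K_0\rho)^{k+1},\qquad k\ge0 .
\]
Finally, $Z(\cdot,\rho)$ takes its values in $\Omega_\rho$, so $\re Z(\cdot,\rho)$ has a maximum at the interior point $\zeta_*$. Its gradient vanishes there, and Taylor's theorem gives
\[
 0\le\re(z_*-z_k)\le K_0\rho\,|z_{k-1}-z_*|^2\le(K_0\rho)^{2k+1}.
\]
The theorem follows with $K=K_0\gamma$.
\end{proof}

\begin{corollary}\label{cor:fp}
Suppose that Assumption \ref{ass} holds and that the rightmost eigenvalues of $T$ are simple. Write $z_k(\mu)$ for the iterates started from $\mu$. There is a constant $K$ such that the following hold for all sufficiently small $\epsilon$.
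\begin{enumerate}
\item For every $k\ge1$, we have $0\le\alpha_\epsilon(T)-\max_{\mu\in\mathcal M}\re z_k(\mu)\le(K\epsilon)^{2k+1}$. For at least one $\mu\in\mathcal M$, the iterates converge to a globally rightmost point of $\Lambda_\epsilon(T)$.
\item Let $\mu\in\mathcal M$, and suppose that no other element of $\mathcal M$ has a right eigenvector parallel to that of $\mu$. Then, for every $k\geq0$, the iterate $z_{k+1}(\mu)$ is the rightmost eigenvalue of $T+\epsilon\Delta T^{(k)}$. So the sequence is exactly that of \cite[Algorithm 1]{AM} started from $\mu$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Theorems \ref{thm:global} and \ref{thm:fp}.

For part 2, Theorems \ref{thm:local} and \ref{thm:fp} give $\re z_{k+1}=\alpha(T)+\gamma\epsilon+\Oh(\epsilon^2)$, uniformly in $k$. Any other eigenvalue of $T+\epsilon\Delta T^{(k)}$ lies in $\Lambda_\epsilon(T)$. If its real part exceeds $\alpha(T)$, it therefore has the form $\mu'+\xi$, where $\mu'\ne\mu$ is a rightmost eigenvalue and $0\ne\xi=\Oh(\epsilon)$. Let $x,x'$ be unit right eigenvectors for $\mu,\mu'$, and let $\gamma'$ be the constant \eqref{eq:F} of $\mu'$. Since $|z_k-\mu|\le2\rho$, we have $|v_k^*x'|=|x^*x'|+\Oh(\epsilon)$. By \eqref{eq:det} and the residue formula at $\mu'$,
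\[
 |\xi|=\epsilon\,|\xi\,\psi(\mu'+\xi)|\le\epsilon\,\gamma'|x^*x'|+\Oh(\epsilon^2).
\]
Either $\gamma'<\gamma$, or $\gamma'=\gamma$ and $|x^*x'|<1$. In both cases $\mu'+\xi$ lies to the left of $z_{k+1}$ for small $\epsilon$.
\end{proof}

\section{The matrix case and optimality of the error}\label{sec:mat}
\subsection{Explicit formulas}
For a matrix we take $T(\lambda)=\lambda I-A$ and perturb only $A$. Then $g$ is a constant unit vector. It can be omitted from $F$, since only the products $F_j^*F_k$ enter the formulas. Let $P_\mu$ be the spectral projector of $\mu$, and let $D$ be the Drazin inverse of $\mu I-A$. The Laurent expansion of the resolvent gives $\gamma=\|(A-\mu I)^{m-1}P_\mu\|$ and
\[
 \gamma F_k=\begin{cases}(A-\mu I)^{m-1-k}P_\mu,&0\le k<m,\\ (-1)^{k-m}D^{k-m+1},&k\ge m.\end{cases}
\]
With these coefficients, Theorem \ref{thm:global} applies to every matrix. For simple eigenvalues we obtain the following.

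\begin{corollary}\label{cor:mat}
Let $\mu$ be a simple eigenvalue of $A$, with unit right and left eigenvectors $x,y$ such that $y^*x>0$, and let $\gamma=1/(y^*x)$. For small $\epsilon$, the quantity $\mathcal R(\epsilon;\mu)$ is a convergent power series in $\epsilon$, beginning with
\[
 \re\mu+\gamma\epsilon+\gamma\re(x^*Dy)\,\epsilon^2+\gamma\Big[\frac{\|Dy\|^2+\|D^*x\|^2}{2}-\gamma\re(x^*D^2y)\Big]\epsilon^3 .
\]
Moreover, if all rightmost eigenvalues of $A$ are simple, then Corollary \ref{cor:fp} applies, and the eigenvector condition in its second part always holds.
\end{corollary}
\begin{proof}
Use \eqref{eq:series} and \eqref{eq:simple} with $\rho=\gamma\epsilon$, $a=x$, $u=y$, $F_1=D/\gamma$ and $F_2=-D^2/\gamma$. For the last claim, eigenvectors of a matrix for distinct eigenvalues are linearly independent.
\end{proof}

These terms require only the two vectors $Dy$ and $D^*x$, because $x^*D^2y=(D^*x)^*(Dy)$. Note also that the first iterate is the rightmost eigenvalue of $A+\epsilon yx^*$ when $\mu\in\mathcal M$, the rightmost eigenvalues are simple and $\epsilon$ is small. Maximized over $\mathcal M$, it already reaches the $\Oh(\epsilon^3)$ accuracy of \cite[Theorem 4.2]{AM}, without derivatives of eigenvectors. One more step gives $\Oh(\epsilon^5)$.

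\begin{example}
Let $A=\left[\begin{smallmatrix}0&0\\ t&-1\end{smallmatrix}\right]$ with $t$ real. Then $\gamma=\sqrt{1+t^2}$, and Theorem \ref{thm:global} gives
\[
 \alpha_\epsilon(A)=\gamma\epsilon-t^2\epsilon^2+2\gamma t^2\epsilon^3-t^2(4+5t^2)\epsilon^4+\Oh(\epsilon^5).
\]
This agrees with the exact value $\frac12\big(\sqrt{1+4\gamma\epsilon+4\epsilon^2}-1\big)$; cf.\ \cite[\S3.2]{Gong}. For the nilpotent $2\times2$ Jordan block we get $m=2$, $\gamma=1$ and $(\nu_1,\nu_2,\nu_3)=(0,2,0)$. Hence $\alpha_\epsilon=\epsilon^{1/2}+\frac12\epsilon^{3/2}+\Oh(\epsilon^{5/2})$, in agreement with the exact value $\sqrt{\epsilon+\epsilon^2}$.
\end{example}

\subsection{Optimality of the error exponent}
The fractional exponent in \eqref{eq:local} occurs already for matrices with a semisimple eigenvalue.

\begin{theorem}\label{thm:sharp}
For all integers $m\ge1$ and $q\ge2$, there is a matrix $A\in\C^{5q\times5q}$ with the following properties. Its only rightmost eigenvalue is $0$, which is semisimple of multiplicity $q$. For $T(\lambda)=\lambda^{m-1}(\lambda I-A)$ subject to constant perturbations, the eigenvalue $0$ has index $m$, the integer in \eqref{eq:nu1} equals $q$, and
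\[
 \alpha_\epsilon(T)=\rho+c_2\rho^2+c_3\rho^3+c_4\rho^4+(c+o(1))\,\rho^{\,4+\frac1{2q-1}}
\]
with $c>0$. For $m=1$, the left-hand side is $\alpha_\epsilon(A)$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $J$ be the nilpotent $q\times q$ Jordan block, and set
\[
 \ell(\phi):=\lmax\big(\phi(J+J^T)-J^TJ\big)=\phi^2-\smin(J-\phi I)^2 .
\]
This eigenvalue is simple for all real $\phi$: the matrix is irreducible and tridiagonal for $\phi\ne0$, and equals $\operatorname{diag}(0,-1,\dots,-1)$ for $\phi=0$. So $\ell$ is real-analytic. We have $|\det(J-\phi I)|=|\phi|^q$, and all singular values of $J-\phi I$ but the smallest tend to $1$ as $\phi\to0$. Hence
\begin{equation}\label{eq:flat}
 \phi^2-\ell(\phi)>0\quad\text{for }\phi\neq0,\qquad \phi^2-\ell(\phi)=(1+o(1))\phi^{2q}\quad\text{as }\phi\to0 .
\end{equation}
In particular, $\ell(\phi)=\Oh(\phi^2)$ and $\ell'(\phi)=\Oh(|\phi|)$ on bounded intervals.

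Put $p:=10m$ and
\begin{gather*}
 E_\pm:=\frac{18m}{5p^2}J^TJ\mp\frac{3m}{2p}(J+J^T),\\
 (Q_1,Q_2,Q_3,Q_4):=(I-E_+-E_-,\ I+E_+,\ 2I+E_-,\ I),\\
 (\eta_1,\eta_2,\eta_3,\eta_4):=(-1,\ -1+\mathrm ip,\ -1-\mathrm ip,\ -2+\mathrm ip).
\end{gather*}
Since $\|E_\pm\|<1/2$, the matrices $Q_j$ are positive definite. Their sum is $5I$. Define
\[
 A:=\begin{bmatrix}0&0\\ X&A_2\end{bmatrix},\qquad
 A_2:=\operatorname{diag}(\eta_1^{-1}I,\dots,\eta_4^{-1}I),\qquad
 X:=\begin{bmatrix}\eta_1^{-1}Q_1^{1/2}\\ \vdots\\ \eta_4^{-1}Q_4^{1/2}\end{bmatrix}.
\]
As $\re\eta_j<0$, the claim about the spectrum of $A$ holds. With $R:=(\zeta I-A_2)^{-1}$,
\[
 \gamma F(\zeta)=\zeta(\zeta I-A)^{-1}=\begin{bmatrix}I&0\\ RX&\zeta R\end{bmatrix}.
\]
Thus the index is $m$, $\operatorname{rank}F_0=q$, and $\gamma^2=\|I+\sum_jQ_j\|=6$.

\emph{An equation for $\|F\|$.} Let $\zeta=s+\mathrm is^2\phi$ with $|\phi|\le\Phi$. All estimates below are uniform in $\phi$. Put $\vartheta:=\|\gamma F(\zeta)\|^2=6+\Oh(s)$ and $\beta:=1-1/\vartheta$. The matrix $\vartheta I-\gamma^2F^*F$ is positive semidefinite and singular, and its lower right block $\vartheta I-|\zeta|^2R^*R$ is positive definite. So the Schur complement of that block is positive semidefinite and singular, which reads
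\begin{equation}\label{eq:secular}
 \vartheta-1=\lmax\Big(\sum_{j=1}^4k_jQ_j\Big),\qquad
 k_j:=\frac1{1-2\re(\eta_j\zeta)+\beta|\eta_j|^2|\zeta|^2}.
\end{equation}
We have
\begin{gather}
 \sum_jk_jQ_j=(k_1+k_2+2k_3+k_4)I+(k_2-k_1)E_++(k_3-k_1)E_-,\label{eq:split}\\
 k_j=\frac1{1-2s\re\eta_j}-s^2(1+4s\re\eta_j)\big(2\phi\im\eta_j+\beta|\eta_j|^2\big)+\Oh(s^4).\label{eq:kj}
\end{gather}
To first order, these relations give $\vartheta=6-12s+\Oh(s^2)$, and so $\beta=5/6-s/3+\Oh(s^2)$.

Consider the scalar part of \eqref{eq:split}. With the weights $1,1,2,1$, the numbers $\im\eta_j$ sum to $0$ and the numbers $\re\eta_j\im\eta_j$ sum to $-p$. Hence
\[
 k_1+k_2+2k_3+k_4=\pi(s)+8p\,s^3\phi+\Oh(s^4),
\]
where $\pi$ is a polynomial of degree at most three that does not depend on $\phi$.

For the remaining part, \eqref{eq:kj} gives $k_{2}-k_1$ and $k_3-k_1$ as $-s^2(1-4s)(\pm2p\phi+\beta p^2)+\Oh(s^4)$, respectively. With $\widetilde\beta:=6\beta/5=1+\Oh(s)$, it follows that
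\[
 (k_2-k_1)E_++(k_3-k_1)E_-=6ms^2(1-4s)\big[\phi(J+J^T)-\widetilde\beta J^TJ\big]+\Oh(s^4).
\]
The largest eigenvalue of this matrix is
\[
 6ms^2(1-4s)\,\widetilde\beta\,\ell(\phi/\widetilde\beta)+\Oh(s^4)=6ms^2\ell(\phi)+\Oh(s^3\phi^2+s^4).
\]
Now $\lmax(N)=(1+s^2\phi^2)^{-m}\vartheta/6$. Setting $\widetilde P:=(1+\pi)/6$, we conclude from \eqref{eq:secular} that
\begin{equation}\label{eq:exampleN}
 \lmax(N(s,\phi))=\widetilde P(s)+s^2\Big[-m\big(\phi^2-\ell(\phi)\big)+\frac{4p}3s\phi+\Oh(s\phi^2+s^2)\Big].
\end{equation}

\emph{Maximization.} Let $\theta:=1/(2q-1)$, so that $\theta<1$. Comparing a maximizer $\phi$ of \eqref{eq:exampleN} with $0$ and using \eqref{eq:flat}, we get $\phi^{2q}=\Oh(s|\phi|+s^2)$. Thus $\phi=\Oh(s^\theta)$. For $\phi=s^\theta t$ with $t$ bounded, the bracket in \eqref{eq:exampleN} equals $s^{1+\theta}\big(4pt/3-mt^{2q}+o(1)\big)$. Therefore
\[
 \Psi(s)=\widetilde P(s)+(c_*+o(1))s^{3+\theta},\qquad c_*:=\max_{t\in\R}\Big(\frac{4p}{3}t-mt^{2q}\Big)>0 .
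\]
Comparison with \eqref{eq:PsiP} shows that $\widetilde P=P$ and that the integer in \eqref{eq:nu1} is at least $q$. That integer is also at most $\operatorname{rank}F_0=q$. Since $T$ is a monic matrix polynomial, Theorem \ref{thm:global} gives $\alpha_\epsilon(T)=\mathcal R(\epsilon;0)$ for small $\epsilon$. Equation \eqref{eq:rem} now proves the theorem, with $c=c_*/(2m)$.
\end{proof}

The choice $m=1$, $q=2$ gives a $10\times10$ matrix whose pseudospectral abscissa contains a term of order $\epsilon^{13/3}$. Letting $q$ grow, we see that no fixed $\delta>0$ allows a polynomial approximation in $\epsilon$ with error $\Oh(\epsilon^{4+\delta})$ for all diagonalizable matrices.

\section{Concluding remarks}
Every eigenvalue contributes to the pseudospectral abscissa through an explicit expansion of degree four in $(\gamma\epsilon)^{1/m}$. When $q=1$, this expansion is the start of a convergent series. When $q\ge2$, a fractional power can follow it, and the smallest possible exponent is $4+1/(2q-1)$. At a simple eigenvalue and for small $\epsilon$, each step of the fixed-point iteration of \cite{AM} gains two orders.

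All of these statements are asymptotic. The constants and the admissible range of $\epsilon$ depend on $T$, and we have not estimated them. Explicit bounds would show how large $\epsilon$ may be before the global convergence in Corollary \ref{cor:fp} can fail. The behavior of the iteration at a multiple eigenvalue is also left open.

\appendix
\section{Proof of Lemma \ref{lem:schur}}\label{app:schur}
\begin{proof}
Fix $\tau_0>1+\max_{|\phi|\le\Phi}\|H_0(\phi)\|$. All estimates are uniform for $|\phi|\le\Phi$ and $|\tau|\le\tau_0$. Consider
\[
 E:=(1+\nu_1s+\tau s^2)I-N(s,\phi)=(I-N_0)+s(\nu_1I-N_1)+s^2(\tau I-N_2)-s^3N_3+\Oh(s^4).
\]
Complete $V$ to a unitary matrix $[V\ \ V_\perp]$. If $V_\perp$ or $W_\perp$ is empty, the corresponding elimination below is omitted and $S_0$ or $S_1$ is zero.

For small $|s|$, the block $V_\perp^*EV_\perp$ is positive definite, and
\begin{align*}
 V_\perp(V_\perp^*EV_\perp)^{-1}V_\perp^*&=S_0+sS_0(N_1-\nu_1I)S_0+\Oh(s^2),\\
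 V_\perp^*EV&=-V_\perp^*(sN_1+s^2N_2)V+\Oh(s^3).
\end{align*}
The Schur complement of this block is therefore $sE_1$, where
\[
 E_1=V^*\big[(\nu_1I-N_1)+s(\tau I-M_2)-s^2M_3\big]V+\Oh(s^3).
\]

Partition $E_1$ according to $V=[W\ \ W_\perp]$. Its $(2,2)$ block is $W_\perp^*(\nu_1I-N_1)W_\perp+\Oh(s)$, which is positive definite. Multiplying the inverse of this block by $W_\perp$ on the left and $W_\perp^*$ on the right gives $S_1+\Oh(s)$. The $(2,1)$ block is $-sW_\perp^*M_2W+\Oh(s^2)$. So the Schur complement of the $(2,2)$ block is $sE_2$, where
\[
 E_2=\tau I-H_0(\phi)-sH_1(\phi)+\Oh(s^2).
\]
Both Schur complements are real-analytic in $(s,\phi,\tau)$ and vanish at $s=0$. Hence $E_1$ and $E_2$ are real-analytic as well, including at $s=0$.

For small $s>0$, we have shown that
\begin{equation}\label{eq:equiv}
 \lmax(N(s,\phi))<1+\nu_1s+\tau s^2\quad\Longleftrightarrow\quad E_2(s,\phi,\tau)\text{ is positive definite}.
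\end{equation}
Let $K$ be a sufficiently large constant. The right-hand condition holds for $\tau=\lmax(H_0+sH_1)+Ks^2$ and fails for $\tau=\lmax(H_0+sH_1)-Ks^2$. Both values lie in $[-\tau_0,\tau_0]$ for small $s$. This proves the expansion.

If $q=1$, then $E_2$ is a scalar with $E_2(0,\phi,\tau)=\tau-H_0(\phi)$ and $\partial_\tau E_2=1+\Oh(s)$. By the analytic implicit function theorem, its unique zero $\tau(s,\phi)$ is real-analytic near $\{0\}\times[-\Phi,\Phi]$. Moreover, $E_2>0$ exactly when $\tau>\tau(s,\phi)$. The last assertion now follows from \eqref{eq:equiv}.
\end{proof}

\section{Proof of Lemma \ref{lem:max}}\label{app:max}
\begin{proof}
Below, $c$ and $K$ are positive constants independent of $s$. Write the maximum as $\nu_2+\nu_3s+\delta(s)$. Testing with a pair that attains $\nu_3$ in \eqref{eq:nu23} gives $\delta(s)\ge0$.

The matrix $Q(\phi):=\nu_2I-H_0(\phi)$ is positive semidefinite for real $\phi$. Its determinant is a polynomial of degree $2q$ whose set of real zeros is $\Sigma$, so each of these zeros has multiplicity at most $2q$. As $\|Q(\phi)\|$ is bounded on $[-\Phi,\Phi]$, we obtain
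\begin{equation}\label{eq:growth}
 \lambda_{\min}(Q(\phi))\ge c\,\operatorname{dist}(\phi,\Sigma)^{2q},\qquad|\phi|\le\Phi .
\end{equation}

Let $\phi$ and a unit vector $v$ attain the maximum, so that
\[
 \delta(s)=-v^*Q(\phi)v+s\big(v^*H_1(\phi)v-\nu_3\big).
\]
From $\delta(s)\ge0$ we get $v^*Q(\phi)v=\Oh(s)$. Let $\phi_0\in\Sigma$ be closest to $\phi$, and put $d:=|\phi-\phi_0|$. By \eqref{eq:growth}, $d\to0$ as $s\to0$.

For $\phi$ near $\phi_0$, let $\Pi(\phi)$ be the spectral projector of $Q(\phi)$ for the eigenvalues that tend to $0$ as $\phi\to\phi_0$. The other eigenvalues stay above a positive constant, so $\|\Pi(\phi)-\Pi(\phi_0)\|\le Kd$. With $e:=\|(I-\Pi(\phi))v\|$, we have $v^*Q(\phi)v\ge ce^2$, and so $e\to0$. The constants can be chosen uniformly because $\Sigma$ is finite.

Thus the unit vector $v_0:=\Pi(\phi_0)v/\|\Pi(\phi_0)v\|$ is defined for small $s$. It lies in $\ker Q(\phi_0)$ and satisfies $\|v-v_0\|=\Oh(d+e)$. By the definition of $\nu_3$,
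\[
 v^*H_1(\phi)v\le v_0^*H_1(\phi_0)v_0+K(d+e)\le\nu_3+K(d+e).
\]
Averaging the two lower bounds for $v^*Q(\phi)v$, we arrive at
\[
 \delta(s)\le\Big(Ksd-\frac c2d^{2q}\Big)+\Big(Kse-\frac c2e^2\Big).
\]
The maxima of the two terms over $d\ge0$ and $e\ge0$ are $\Oh(s^{2q/(2q-1)})$ and $\Oh(s^2)$, respectively. This completes the proof.
\end{proof}

\end{document}
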